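# On the Worst-Case Posterior Odds for Multinomial Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

After $n$ throws of a die with $k$ sides, how sure must a Bayesian be that the parameter lies within $h$ of the observed proportions? For priors giving mass at least $\phi(r)$ to every cell of size $r$, Diaconis and Freedman bounded the posterior odds from below, with a small loss in the exponent. This paper removes the loss, by an inequality valid for every sample and every $k$. For fixed $k\ge3$, the worst case is then found asymptotically, constant included, provided $\phi$ is regular at 0 and leaves some prior mass free. Under the second proviso alone, the greatest distance between the Bayes estimate and the observed proportions is found to first order. For a coin, with $\phi$ convex and $h<1/2$, the worst-case odds are found exactly at every sample size.

## 1. Introduction

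Throw a $k$-sided die $n$ times, and let $p$ be the vector of observed proportions. Let $R$ be the posterior odds that the parameter is within $h$ of $p$. A prior is "$\phi$-positive" if each cell of size $r$ in the parameter space has mass at least $\phi(r)$; for a coin, the cells are intervals. Diaconis and Freedman (1988, 1990) proved that for all such priors, all samples, and $h<1/(2k)$,

$$R\ \ge\ c\,e^{n(1-\epsilon)g(h)}. \tag{1.1}$$

Here $g(h)$ is a minimal relative entropy, and their argument gives $c=\phi(\min\{\epsilon g(h)/2,h\})$. They also showed that $g(h)$ cannot be increased. So if $R_*(n,h)$ is the infimum of $R$ over samples and $\phi$-positive priors, their theorem locates $R_*$ to within a factor $e^{o(n)}$. The aim here is to find $R_*$ itself.

The first step is a new inequality. Put

$$\hat\phi(n)=\int_0^1\phi(r)\,n(1-r)^{n-1}\,dr,\qquad b_n(h)=\max_{|y-j/n|\ge h}\binom nj y^j(1-y)^{n-j}. \tag{1.2}$$

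Then, for every $k$, every sample, every $\phi$-positive prior, and $0<h<1$,

$$1+R\ \ge\ \hat\phi(n)/b_n(h). \tag{1.3}$$

Neither $\epsilon$ nor $k$ appears on the right. Distance may be measured in total variation, as well as in the sup norm used in (1.1).

The second step is a matching construction. Fix $k\ge3$, and let $m$ be the least total mass needed to meet the constraints imposed by $\phi$. Suppose $m<1$, and $\phi$ is regular at 0 in the sense of section 6. Then, for fixed $h<1/2$,

$$R_*(n,h)\ \sim\ \frac{\sqrt{2\pi n\,p_h(1-p_h)}}{1-m}\;\hat\phi(n)\;e^{ng(h)}, \tag{1.4}$$

where $p_h$ is the proportion at which $g(h)$ is attained. There is also a version uniform in $h$. The coin behaves differently, and has its own formula.

For example, take $\phi(r)=ar^\alpha$, with $0<a<1$ and $\alpha\ge k-1$. With the best choice of $\epsilon$, the coefficient of $e^{ng(h)}$ in (1.1) has order $n^{-\alpha}$. The true order is $n^{-\alpha/2}$ for a coin, and $n^{1/2-\alpha}$ for all other dice. If $\phi(r)=ae^{-1/r}$, then (1.1) falls short by more than any power of $n$.

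Sections 2 and 4 treat the coin, with an informal account of both problems in section 3. Section 5 estimates $b_n(h)$. The theorems for the die are stated in section 6 and proved in section 7. Section 8 answers two questions about $\phi$-positivity raised in the 1988 report. Citations of numbered statements and definitions refer to that report.

**History.** Fudenberg, Lanzani and Strack (2023) extended (1.1) to priors without full support, a case not considered here. Fudenberg, He and Imhof (2017) obtained bounds on posterior means, valid for all samples, when the prior has a continuous positive density behaving like a power at the boundary. For a fixed prior, Ganesh and O'Connell (1999) found the exponential rate of posterior probabilities, and Dudley and Haughton (2002) gave finer approximations for half-spaces under smoothness conditions. To my knowledge, the worst case over a general $\phi$-positive class was known only at the exponential scale.

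Several ideas are borrowed. The random simplex of section 7 comes from the theory of belief functions: see Dempster (1966) for the coin, and Lawrence, Murph, Vander Wiel and Liu (2024, Theorem 5.1) for the die. Putting the free mass at the most likely outside point is familiar from contamination classes (Huber, 1973; Berger and Berliner, 1986), which cover the case $\phi(r)=ar^{k-1}$. The use of rearrangements for convex $\phi$ follows Remark (8.3) of the report. The measures in (7.6) are $\ell_1$-symmetric, like those of McNeil and Nešlehová (2009).

## 2. The theorem for the coin

Let $\phi>0$ on $(0,1)$. A prior on $[0,1]$ is $\phi$-positive if every closed interval of length $r<1$ has mass at least $\phi(r)$. By (8.1) below, any nonempty class of this kind can be described by a $\phi$ which is left continuous and superadditive on $[0,1]$, with $\phi(0)=0$ and $\phi(1)\le1$. This normalization is in force through section 4. Then every interval of length $r$, closed or not, has mass at least $\phi(r)$.

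Fix $0<h<1/2$, and let

$$D(p,\theta)=p\log\frac p\theta+(1-p)\log\frac{1-p}{1-\theta},$$

$$\tau(p)=\min_{|\theta-p|\ge h}D(p,\theta),\qquad g(h)=\min_p\tau(p).$$

Pinsker's inequality says that $D(p,\theta)\ge2(\theta-p)^2$. The following is taken from Lemmas (5.2) and (5.8) of the report.

(2.1) The function $p\mapsto D(p,p+h)$ is strictly convex on $[0,1-h)$, and tends to infinity at $1-h$. Its minimum is $g(h)$, attained at a point $p_h\in(0,1/2)$.

Write $q_h=1-p_h$. Since $D(p,\theta)=D(1-p,1-\theta)$, the continuous function $\tau$ is minimal at $p_h$ and $q_h$, and nowhere else.

Let $p$ be the proportion of heads, and define two subintervals of $[0,1]$:

$$N=\{\theta:|\theta-p|<h\},\qquad I_t=\{\theta:D(p,\theta)<t\}.$$

Let $A(t)=\phi(|I_t\cap N|)$, the bars denoting length. For $t>\tau(p)$, the complement of $I_t\setminus N$ in $[0,1]$ has at most three components $J$. Let $B(t)=1-\sum_J\phi(|J|)$. Put

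$$R_0(n,p,h)=\int_0^\infty A(t)e^{-nt}\,dt\ \Big/\int_{\tau(p)}^\infty B(t)e^{-nt}\,dt .$$

Recall that $R$ is the posterior odds on $N$.

(2.2) **Theorem.** Let $0<h<1/2$.

a) $R\ge R_0(n,p,h)$ for every $\phi$-positive prior.

b) If $\phi$ is convex, there is a $\phi$-positive prior for which $R=R_0(n,p,h)$.

c) If $\phi(1)<1/2$, there is a $\phi$-positive prior for which $R\le2R_0(n,p,h)/(1-2\phi(1))$.

The priors in b) and c) depend on $p$ and $h$, but not on $n$.

(2.3) **Corollary.** Let $\phi(r)=ar^\alpha$, with $0<a<1$ and $\alpha\ge1$. For fixed $0<h<1/2$,

$$R_*(n,h)\ \sim\ \frac{a\,\Gamma(1+\alpha/2)}{1-\phi(p_h+h)-\phi(q_h-h)}\left(\frac{8p_hq_h}{n}\right)^{\alpha/2}e^{ng(h)}.$$

## 3. Heuristics

This section is only motivation. To make the odds small, a prior should be as thin as the constraints allow near $p$. The mass saved should go to the point outside $N$ where the likelihood is highest.

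For a coin, the worst $p$ is interior. The likelihood has width $n^{-1/2}$ there, so the numerator of the odds reflects $\phi$ at that scale.

With three or more sides, the same exponent $g(h)$ is available from a sample in which only two sides appear. The likelihood then lives on a sliver along an edge of the simplex, of length $n^{-1/2}$ and thickness $1/n$. About $\sqrt n$ cells of size $1/n$ fit in the sliver. For powers, this suggests the coefficient $\sqrt n\,\phi(1/n)$.

Counting cells will not give the constant. Instead, the likelihood will be written exactly as the chance that a random cell covers $\theta$. The size of that cell has the same distribution for every sample of $n$ throws, and averaging $\phi$ over it gives $\hat\phi(n)$.

## 4. Proofs for the coin

**The proof of (2.2a).** The likelihood is proportional to
$$e^{-nD(p,\theta)}=\int_0^\infty 1\{\theta\in I_t\}\,ne^{-nt}\,dt.$$
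So, for a prior $\mu$,

$$R=\int_0^\infty\mu(I_t\cap N)e^{-nt}\,dt\ \Big/\int_{\tau(p)}^\infty\mu(I_t\setminus N)e^{-nt}\,dt. \tag{4.1}$$

If $\mu$ is $\phi$-positive, then $\mu(I_t\cap N)\ge A(t)$ and $\mu(I_t\setminus N)\le B(t)$. □

For the constructions, reflect $[0,1]$ if necessary so that $\tau(p)=D(p,u)$, where $u=p+h<1$. Let $v=\max\{p-h,0\}$.

**The proof of (2.2b).** By convexity,
$$\gamma(s,t)=\phi(s+t)-\phi(s)-\phi(t)$$
is nonnegative and nondecreasing in each argument. For $\theta\in N$, let $s(\theta)=|I_{D(p,\theta)}\cap N|$. Let $\mu$ have

- density $\phi'(\theta)$ on $(0,v)$, density $\phi'(s(\theta))$ on $(v,u)$, and density $\phi'(1-\theta)$ on $(u,1)$;
- mass $\gamma(v,u-v)$ at $v$, and mass $1-\phi(u)-\phi(1-u)$ at $u$.

The function $D(p,\cdot)$ takes no value more than twice. So $s(\cdot)$ carries Lebesgue measure on $N$ to Lebesgue measure on $(0,u-v)$, and $I_t\cap N$ agrees with $\{\theta\in N:s(\theta)<|I_t\cap N|\}$ up to a null set. It follows that $\mu(I_t\cap N)=A(t)$, that $\mu[0,u)=\phi(u)$, and that $\mu$ is a probability.

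Since $\phi'$ is nondecreasing, an interval of length $r$ inside any of the three pieces has mass at least $\phi(r)$. Next, take a subinterval of $[0,u)$ which contains $v$, and extends $s$ to its left and $t$ to its right. Its mass is at least
$$\phi(s)+\phi(t)+\gamma(v,u-v)\ge\phi(s+t).$$
The same argument now applies at $u$, where the atom is at least $\gamma(u,1-u)$. Thus $\mu$ is $\phi$-positive.

Finally, let $t>\tau(p)$. One component of the complement of $I_t\setminus N$ is $[y,1]$, with $y>u$. The rest of the complement is either $[0,u)$, or the union of $(v,u)$ and some $[0,x]$ with $x<v$. Each of these intervals $J$ has mass exactly $\phi(|J|)$. So $\mu(I_t\setminus N)=B(t)$, and (4.1) gives the result. □

**The proof of (2.2c).** The closures of the sets $I_t\cap N$ grow continuously from $\{p\}$. Embed them in a nested family of closed intervals $J_s\subset[0,1]$, with $|J_s|=s$ for $0\le s\le1$. Each endpoint of $J_s$ moves monotonically, at speed at most 1. Let $\sigma$ be the measure on $[0,1)$ with $\sigma[0,s)=\phi(s)$. Let $\nu$ be the sum of the images of $\sigma$ under the two endpoint maps. Its total mass is $2\phi(1)$.

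Consider an interval $[x,y]$. If it lies on one side of $p$, the corresponding endpoint of $J_s$ is in $[x,y]$ for all $s$ in some $[s_1,s_2]$ with $s_2-s_1\ge y-x$. Then
$$\nu[x,y]\ge\phi(s_2)-\phi(s_1)\ge\phi(y-x).$$
If $x<p<y$, at least one endpoint of $J_s$ is in $[x,y]$ whenever $s<y-x$, and the conclusion is the same. So $\nu$ is $\phi$-positive. It remains so when any atoms at 0 and 1 are deleted, by (7.3a) below with $k=2$.

After this deletion, $\nu(I_t\cap N)\le2A(t)$. Indeed, for $s\ge|I_t\cap N|$, neither endpoint of $J_s$ lies in the open interval $I_t\cap N\cap(0,1)$. Complete $\nu$ to a probability by an atom at $u$, of mass at least $1-2\phi(1)$. For $t>\tau(p)$, the set $I_t\setminus N$ contains $u$, while $B(t)\le1$. Now use (4.1). □

**The proof of (2.3).** By (2.2), $R_*$ is the minimum of $R_0$ over $p=j/n$. First let $n\to\infty$ and $p\to p_h$. For fixed $z>0$, Taylor's theorem gives
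$$\sqrt n\,|I_{z/n}\cap N|\to\sqrt{8p_hq_hz}.$$
The left side is at most $\sqrt{2z}$, by Pinsker's inequality. By (2.1), $D(p_h,p_h-h)>g(h)$ if $p_h\ge h$. So for large $n$, the interval $I_{\tau(p)+z/n}$ leaves $N$ only on the right, and
$$B(\tau(p)+z/n)\to1-\phi(p_h+h)-\phi(q_h-h).$$
By dominated convergence, $R_0$ is asymptotic to the expression in (2.3), with $\tau(p)$ in place of $g(h)$. The case $p\to q_h$ is symmetric. Always $\tau(p)\ge g(h)$, and $\tau(p)=g(h)+O(n^{-2})$ when $j=\lfloor np_h\rfloor$.

It remains to exclude other $p$. For $n>1/h$, the interval $(1-1/n)p+[0,1/n]$ lies in $I_{2/n}\cap N$. Hence $R_0\ge e^{-2}\phi(1/n)e^{n\tau(p)}$. Thus values of $p$ bounded away from $p_h$ and $q_h$ give exponentially larger odds. □

## 5. The function $b_n(h)$

Write $\beta(j;n,y)=\binom njy^j(1-y)^{n-j}$. In (1.2), the maximum is over integers $0\le j\le n$ and real $0\le y\le1$. For $0<h<1$, it is attained, positive, and nonincreasing in $h$.

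(5.1) **Lemma.**

a) $b_n(h)\le e^{-2nh^2}$. If $h<1/2$, then $b_n(h)\le e^{-ng(h)}$.

b) For fixed $h<1/2$, $\ b_n(h)\sim(2\pi np_hq_h)^{-1/2}e^{-ng(h)}$.

c) If $h\to0$ and $nh^2\ge c\log n$ for some $c>0$, then
$$b_n(h)=n^{-1/2}\exp\{-(2+o(1))nh^2\}.$$

Proof. With $p=j/n$,
$$\beta(j;n,y)=\beta(j;n,p)\,e^{-nD(p,y)}.$$
The first factor is at most 1, which gives a). By Stirling's formula, it is asymptotic to $(2\pi np(1-p))^{-1/2}$, uniformly for $p$ in compact subsets of $(0,1)$.

Claim b). Outside any neighborhood of $\{p_h,q_h\}$, the difference $\tau(p)-g(h)$ is bounded away from 0. This gives the upper bound. For the lower bound, take $j=\lfloor np_h\rfloor$ and $y=p+h$, so that $D(p,y)=g(h)+O(n^{-2})$.

Claim c). Use the formula
$$D(p,p\pm h)=\int_0^h\frac{t\,dt}{(p\pm t)(1-p\mp t)}.$$
The lower bound follows on taking $j=\lfloor n/2\rfloor$. For $\delta\le p\le1-\delta$, the upper bound follows from Stirling's formula and Pinsker's inequality. For other $p$, once $h<\delta$, the display gives $D(p,p\pm h)\ge h^2/(4\delta)$. If $\delta$ is small in terms of $c$, then $nh^2/(4\delta)\ge2nh^2+\frac12\log n$. □

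## 6. The theorems for the die

Let $S_k$ be the simplex of probability vectors, and put $d=k-1$. Write $|x|=\sum x_i$ for a nonnegative vector $x$. The distance $\|\theta-p\|$ may be read throughout as either
$$\max_i|\theta_i-p_i|\qquad\text{or}\qquad\max_G|\theta(G)-p(G)|,$$
where $G$ runs over sets of sides. Let $N=\{\theta\in S_k:\|\theta-p\|<h\}$, and let $R\le\infty$ be the posterior odds on $N$.

(6.1) **Definition.** A *cell of size* $r\in(0,1)$ is a set
$$C(x,r)=\{\theta\in S_k:\ x_i\le\theta_i\le x_i+r\text{ for all }i\},$$
where $x\ge0$ and $|x|=1-lr>0$ for some $l\in\{1,\dots,d\}$. Let $\phi\ge0$ be a Borel function on $(0,1)$, positive near 0. A finite measure is *$\phi$-positive* if it gives mass at least $\phi(r)$ to each cell of size $r$.

These are the cells of Definition (6.4) in the report, with the inequality taken weakly, as for the coin. The report constrains only $r<1/k$, which amounts to letting $\phi$ vanish elsewhere. When $l=1$, the cell is a small copy of the simplex:
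$$T(x)=\{\theta\in S_k:\theta\ge x\}=x+rS_k,\qquad r=1-|x|.$$

Assume that $\phi$-positive priors exist; in particular, $\phi\le1$.

(6.2) **Theorem.** Let $k\ge2$ and $n\ge1$. Under a $\phi$-positive prior, every vector of counts has predictive probability at least $\hat\phi(n)$. For every sample and $0<h<1$,
$$1+R\ \ge\ \hat\phi(n)/b_n(h).$$

Only the cells $T(x)$ are needed for this theorem.

Let $m$ be the infimum of the total masses of $\phi$-positive measures. Thus $m<1$ just when some prior is $(1+\eta)\phi$-positive for some $\eta>0$. For a bounded nondecreasing function $w\ge0$ on $[0,1]$, put

$$W(r)=d\int_0^rw(t)(r-t)^{d-1}\,dt. \tag{6.3}$$

Call $\phi$ *regular* if $\phi(r)\sim W(r)$ as $r\to0$, for some such $w$. Examples are given in (8.2).

(6.4) **Theorem.** Fix $k\ge3$ and a regular $\phi$ with $m<1$. As $n\to\infty$, uniformly in $0<h<1$,
$$1+R_*(n,h)\ \sim\ 1+\frac{\hat\phi(n)}{(1-m)\,b_n(h)}.$$
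In particular, (1.4) holds for each fixed $h<1/2$.

For instance, let $\phi(r)=ar^\alpha$ on $(0,1)$, with $0<a<1$ and $\alpha\ge d\ge2$. Then $m=a$ by (8.2), and a beta integral gives
$$R_*(n,h)\ \sim\ \frac a{1-a}\,\Gamma(1+\alpha)\sqrt{2\pi p_hq_h}\;n^{1/2-\alpha}\,e^{ng(h)}.$$

An irregular $\phi$ may understate the mass that small cells force into large ones. The remedy is to replace it by
$$\psi(r)=r^d\sup_{0<s\le r}\phi(s)/s^d.$$
Define $\hat\psi$ and $\hat W$ as in (1.2).

(6.5) **Theorem.** Fix $k\ge3$ and any $\phi$ with $m<1$. For each $\epsilon\in(0,1)$ there is a constant $C$ such that, for all $n\ge1$ and $0<h<1$,
$$2^{-d}\,\frac{\hat\psi(n)}{b_n(h)}-1\ \le\ R_*(n,h)\ \le\ C\,\frac{\hat\psi(n)^{1-\epsilon}}{b_n(h)}.$$

(6.6) **Corollary.** Under the conditions of (6.5), let $L_n=-\log(\sqrt n\,\hat\psi(n))$.

a) For fixed $h<1/2$, $\ \log R_*(n,h)=ng(h)-(1+o(1))L_n$.

b) Let $\tilde\theta$ be the posterior mean. With the supremum over samples of size $n$ and $\phi$-positive priors,
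$$\sup\|\tilde\theta-p\|\ \sim\ \sqrt{L_n/(2n)}.$$

In the example above, the right side of b) is asymptotic to $\sqrt{(2\alpha-1)\log n/(4n)}$.

The constant in the odds is not determined here for irregular $\phi$, and no upper bound is claimed when $m=1$.

## 7. Proofs for the die

Let $n_i=np_i$ be the counts, and let
$$f(\theta)=n!\prod_i\theta_i^{n_i}/n_i!$$
be their probability under $\theta$. Let $\lambda$ be the uniform probability on $S_k$.

### A random cell, and the proof of (6.2)

Put $X_i=0$ if $n_i=0$. Give the remaining coordinates of $X$ the Dirichlet density
$$n!\prod_{i:\,n_i>0}\frac{x_i^{n_i-1}}{(n_i-1)!}\qquad\text{on }\{x\ge0,\ |x|\le1\}.$$
The size $V=1-|X|$ of the cell $T(X)$ has density $n(1-r)^{n-1}$, whatever the counts may be. For $\theta\in S_k$, the box $\{0\le x\le\theta\}$ lies in $\{|x|\le1\}$. Integrating over the box gives
$$P\{\theta\in T(X)\}=f(\theta).$$
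By Fubini's theorem, for every finite measure $\mu$,

$$\int f\,d\mu=E\,\mu(T(X)). \tag{7.1}$$

If $\mu$ is $\phi$-positive, the right side is at least $E\phi(V)=\hat\phi(n)$. This is the first claim.

If $\theta\notin N$, some set $G$ of sides has $|\theta(G)-p(G)|\ge h$. The counts determine the number of throws landing in $G$, so
$$f(\theta)\le\beta(np(G);n,\theta(G))\le b_n(h).$$
The posterior probability of the complement of $N$ is $1/(1+R)$, and is therefore at most $b_n(h)/\hat\phi(n)$. □

### Three lemmas

(7.2) **Lemma.**

a) A $\phi$-positive prior gives mass at least $2^{-d}\psi(r)$ to each $T(x)$ of size $r$.

b) $\phi(r)\le\psi(r)\le2^dr^d$, so $\hat\phi(n)\le\hat\psi(n)=O(n^{-d})$.

c) $\log\hat\phi(n)=o(n)$, and likewise for $\hat\psi$.

Proof. Claim a). Let $\mu$ be the prior, and $s\le r$. It must be shown that $\mu(T(x))\ge(r/2s)^d\phi(s)$. If $r\le2s$, this holds because $T(x)$ contains a cell of size $s$. Otherwise, let $Z$ have law $\lambda$. The cell $T(x+(r-s)Z)$ has size $s$ and lies in $T(x)$. It covers a given $\theta$ only if $Z$ falls in a certain translate of $-\frac{s}{r-s}S_k$, which has chance at most $(s/(r-s))^d$. Averaging over $Z$ gives $\phi(s)\le(2s/r)^d\mu(T(x))$.

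Claim b). The ratio $\psi(r)/r^d$ is nondecreasing. By a), its limit at 1 is at most $2^d$.

Claim c). For every $r\in(0,1)$, $\ \hat\phi(n)\ge(1-r)^n\int_0^r\phi$, and the integral is positive. □

By c), terms that decay geometrically are negligible next to $\hat\phi(n)$. In particular, $\phi\sim W$ at 0 implies $\hat\phi(n)\sim\hat W(n)$.

(7.3) **Lemma.**

a) The restriction of a $\phi$-positive measure to $\{\theta:\min_i\theta_i>0\}$ is $\phi$-positive.

b) With the supremum over $\phi$-positive priors,
$$\lim_{\delta\to0}\ \sup_\mu\ \mu\{\min_i\theta_i\le\delta\}\le1-m.$$

Proof. Claim a). Given $C(x,r)$, choose strictly positive vectors $x^{(j)}\to x$ with the same sum as $x$. The restricted measure gives each $C(x^{(j)},r)$ mass at least $\phi(r)$. A point in infinitely many of these cells belongs to $C(x,r)$. Apply Fatou's lemma to the complements.

Claim b). Choose $\delta_j\to0$ and priors $\mu_j$ along which the limit is approached. Pass to a subsequence with $\mu_j\to\mu$ weakly. Cells are closed, so $\mu$ is $\phi$-positive. The sets $\{\min_i\theta_i\le\delta\}$ are closed too, so the limit in b) is at most $\mu\{\min_i\theta_i=0\}$. By a), this is at most $1-m$. □

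The next lemma shows that only mass near the boundary can make full use of the bound $f\le b_n(h)$.

(7.4) **Lemma.** Let $k\ge3$ and $\delta>0$. Uniformly over $h$, over samples, and over $\theta\notin N$ with $\min_i\theta_i\ge\delta$,
$$f(\theta)=O(n^{-1/4})\,b_n(h).$$

Proof. Choose $G$ with $|\theta(G)-p(G)|\ge h$. Passing to the complement if necessary, assume $G$ has at least two elements, and let $i$ be one of them. Put $j=np(G)$, $y=\theta(G)$ and $z=\theta_i/y$. Both $y$ and $z$ lie in $[\delta,1-\delta]$, and
$$f(\theta)\le\beta(j;n,y)\,\beta(n_i;j,z).$$
If $j\ge\sqrt n$, the first factor is at most $b_n(h)$, and the second is $O(j^{-1/2})$ by Stirling's formula.

Suppose $j<\sqrt n$. For large $n$, the pair $(j+1,\,y+1/n)$ is allowed in the maximum defining $b_n(h)$. So
$$\frac{b_n(h)}{\beta(j;n,y)}\ \ge\ \frac{\beta(j+1;n,y+1/n)}{\beta(j;n,y)}\ \ge\ \frac{n-j}{j+1}\;\delta\left(1-\frac1{n\delta}\right)^n.$$
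The right side is at least a positive constant times $\sqrt n$. □

### The lower bound in (6.4)

Write $Q=\hat\phi(n)/((1-m)b_n(h))$. Split the complement of $N$ according as $\min_i\theta_i\le\delta$ or not. Let $n\to\infty$ and then $\delta\to0$. By (7.3b) and (7.4),

$$\int_{S_k\setminus N}f\,d\mu\ \le\ (1-m+o(1))\,b_n(h), \tag{7.5}$$

uniformly in $h$, the sample, and the $\phi$-positive prior $\mu$.

For the numerator, write $X=(1-V)Y$. By the usual properties of the Dirichlet distribution, $Y$ is independent of $V$, and $Y_i$ has mean $p_i$ and variance $p_i(1-p_i)/(n+1)$. Since $\|Y-p\|\le\frac12\sum|Y_i-p_i|$, it follows that $E\|Y-p\|^2\le k/(4n)$.

Every point of $T(X)$ is within $V$ of $Y$. So $T(X)\subset N$ when $V\le h/2$ and $\|Y-p\|<h/2$. Apply (7.1) to the restriction of $\mu$ to $N$, and use Chebyshev's inequality. For $nh^2>k$, this gives
$$\int_Nf\,d\mu\ \ge\ \Big(1-\frac k{nh^2}\Big)\big(\hat\phi(n)-e^{-nh/2}\big).$$

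Let $K_n=-\log(\sqrt n\,\hat\phi(n))$. By (7.2), $K_n=o(n)$ and $K_n\ge\frac32\log n-O(1)$. Hence $\hat\phi(n)\ge e^{-2K_n}$ for large $n$. Put $u_n=\sqrt{K_n/(4n)}$.

If $h\ge u_n$, then $nh^2\to\infty$, and
$$e^{-nh/2}\le e^{-\sqrt{nK_n}/4}=o(\hat\phi(n)).$$
With (7.5), this shows that $R_*\ge(1-o(1))Q$, uniformly for such $h$.

If $h<u_n$, then $b_n(h)\ge b_n(u_n)$, and (5.1c) gives
$$Q\le\exp\{-(\tfrac12+o(1))K_n\}\to0.$$
In both ranges, $1+R_*\ge(1-o(1))(1+Q)$. □

### Unfavorable priors

Let $w$ and $W$ be as in (6.3), and let $\omega(d\theta)=w(\theta_k)\lambda(d\theta)$.

(7.6) **Lemma.** Each cell of size $r$ has $\omega$-mass at least $W(r)$. If $n_k=0$, then $\int f\,d\omega=\hat W(n)$.

Proof. The cell $C(x,r)$ consists of the points $x+ry$, with $y\in[0,1]^k$ and $|y|=l$. Use $y_1,\dots,y_d$ as coordinates, and let $S$ be a sum of $d$ independent uniform variables on $[0,1]$. Then
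$$\omega(C(x,r))=d!\,r^d\,E\big[w(x_k+r(l-S));\ 0\le l-S\le1\big].$$
Replacing $x_k$ by 0 cannot increase this expression. The density of $S$ is symmetric and unimodal on $[0,d]$. So, for $0\le u\le1$,
$$P\{u\le l-S\le1\}=P\{l-1\le S\le l-u\}$$
is smallest when $l=1$. As $w$ is nonnegative and nondecreasing, the expectation is then smallest when $l=1$ too. For $l=1$ and $x_k=0$, the expression equals $W(r)$, because $S$ has density $s^{d-1}/(d-1)!$ on $[0,1]$.

If $n_k=0$, then $X_k=0$, so $\omega(T(X))=W(V)$. Now use (7.1). □

Taking $w=1$ shows that each cell of size $r$ has $\lambda$-mass at least $r^d$. The next step attaches $\omega$, near the face $\theta_k=0$, to a $\phi$-positive measure of nearly minimal mass.

(7.7) **Proposition.** Let $k\ge3$ and $0<\eta<1-m$. Suppose $W\ge\phi$ near 0. There is a $t_0\in(0,1)$ with the following property. For every $n$ and $0<h<1$, there are a sample, a point $\theta^*\notin N$, and a $\phi$-positive prior, such that the posterior odds against $\{\theta^*\}$ are at most
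$$\frac{\hat W(n)+(1-t_0)^n}{(1-m-\eta)\,b_n(h)}.$$
In particular, this is an upper bound for $R_*(n,h)$.

Proof. By (7.3a), there is a $\phi$-positive measure $\nu$ of mass less than $m+\eta/3$, with no mass on the boundary. Put $\nu_1=\nu+(\eta/3)\lambda$. Choose $t_1>0$ so small that $W\ge\phi$ on $(0,t_1]$ and $\omega\{\theta_k\le2t_1\}<\eta/3$. Then choose $t_0\in(0,t_1)$ with
$$\nu_1\{\theta_k<t_0\}\le\eta t_1^d/3.$$
Let $\nu_2$ be the restriction of $\omega$ to $\{\theta_k\le2t_1\}$, plus the restriction of $\nu_1$ to $\{\theta_k\ge t_0\}$. Its mass is less than $m+\eta$.

To see that $\nu_2$ is $\phi$-positive, consider a cell $C(x,r)$.

- If $r>t_1$, its $\nu_1$-mass is at least $\phi(r)+\eta t_1^d/3$, and the restriction removes at most $\eta t_1^d/3$.
- If $r\le t_1$ and $x_k\ge t_0$, the cell keeps all its $\nu_1$-mass.
- If $r\le t_1$ and $x_k<t_0$, the cell lies in $\{\theta_k\le2t_1\}$, and (7.6) applies.

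Let $(j,y)$ attain the maximum defining $b_n(h)$. Take the counts $(j,n-j,0,\dots,0)$, and let $\theta^*=(y,1-y,0,\dots,0)$. Then $\theta^*\notin N$ for either distance, and $f(\theta^*)=b_n(h)$. Complete $\nu_2$ to a probability by an atom at $\theta^*$, of mass at least $1-m-\eta$.

Since $k\ge3$, the count $n_k$ is 0, and so $f(\theta)\le(1-\theta_k)^n$. With (7.6), this gives
$$\int f\,d\nu_2\le\hat W(n)+(1-t_0)^n.\qquad\square$$

### The upper bound in (6.4)

Let $\phi\sim W$ at 0. Apply (7.7) to $(1+\eta)w$. By (7.2c), uniformly in $h$,
$$R_*(n,h)\le\frac{(1+\eta+o(1))\,\hat\phi(n)}{(1-m-\eta)\,b_n(h)}.$$
Let $\eta\to0$. This completes the proof of the uniform statement. For fixed $h<1/2$, (5.1b) and (7.2c) show that $Q\to\infty$, and (1.4) follows. □

### The proof of (6.5)

The lower bound follows from (7.2a) and the proof of (6.2).

For the upper bound, let $\rho(r)=\psi(r)/r^d$, with $\rho(0)=0$. This function is bounded and nondecreasing. Extend $\rho$ and $\psi$ to $[1,\infty)$ by their common limit at 1. Put $\delta=\epsilon/2$, and take
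$$w(t)=\delta^{-d}\rho\big(t/(1-\delta)\big).$$
Integrating only over $t\ge(1-\delta)r$ in (6.3) shows that $W(r)\ge\psi(r)\ge\phi(r)$. So (7.7) applies.

In the other direction,
$$W(r)\le r^dw(r)\le\delta^{-d}\psi\big(r/(1-\delta)\big).$$
Regard $\psi$ as the distribution function of a finite measure on $(0,1)$. Since $P\{V>s\}=(1-s)^n$,
$$\hat\psi(n)=\int(1-s)^n\,\psi(ds),\qquad \hat W(n)\le\delta^{-d}\int\big(1-(1-\delta)s\big)^n\,\psi(ds).$$
There is an $s_0>0$ such that $1-(1-\delta)s\le(1-s)^{1-\epsilon}$ for $s\le s_0$. By Hölder's inequality, that range contributes $O(\hat\psi(n)^{1-\epsilon})$ to the last integral. The range $s>s_0$ contributes a geometrically small term. By (7.2c), this term and $(1-t_0)^n$ can be absorbed in the constant. □

### The proof of (6.6)

By (7.2), $L_n=o(n)$ and $L_n\ge\frac32\log n-O(1)$. So $\hat\psi(n)^{-\epsilon}\le e^{2\epsilon L_n}$ for large $n$. Claim a) now follows from (6.5) and (5.1b).

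For b), put $h_n=\sqrt{L_n/(2n)}$. For fixed $c>0$, (5.1c) gives

$$b_n(ch_n)/\hat\psi(n)=\exp\{(1-c^2+o(1))L_n\}. \tag{7.8}$$

Let $\Pi$ be the posterior. By (6.5) and (7.8), uniformly in the sample and the prior,
$$\Pi\{\|\theta-p\|\ge ch_n\}=o(1)\ \text{ for }c>1,\qquad \Pi\{\|\theta-p\|\ge2h_n\}=o(h_n).$$
Since distances are at most 1, every Borel set $F$ satisfies

$$\int_F\|\theta-p\|\,d\Pi\le2h_n\Pi(F)+o(h_n). \tag{7.9}$$

Take $F=\{\|\theta-p\|\ge ch_n\}$, with $c>1$. This gives $\|\tilde\theta-p\|\le(c+o(1))h_n$.

Now let $c<1$, and choose $\epsilon$ with $2\epsilon<1-c^2$. Take the sample and prior from (7.7), with $h=ch_n$ and with $w$ as in the proof of (6.5). By (7.8), the posterior odds against $\{\theta^*\}$ are at most
$$\exp\{(c^2-1+2\epsilon+o(1))L_n\}\to0.$$
Apply (7.9) to $F=\{\theta\ne\theta^*\}$, to get
$$\|\tilde\theta-p\|\ \ge\ \Pi\{\theta^*\}\,\|\theta^*-p\|-o(h_n)\ \ge\ (c-o(1))h_n.$$
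Let $c\to1$ from each side. □

## 8. Remarks on $\phi$-positivity

For the coin, section 8 of the report asks when $\phi$-positive priors exist, and when $\phi$ is the exact infimum of their interval masses. Remark (8.8) there gives necessary conditions. To answer both questions, let $\phi$ be any positive function on $(0,1)$. Put $\phi^*(0)=0$ and
$$\phi^*(r)=\sup\Big\{\sum_i\phi(r_i):\ \sum_ir_i<r\Big\},\qquad0<r\le1,$$
the sums being finite. This function is left continuous and superadditive.

(8.1) **Proposition.** Let $k=2$.

a) A prior is $\phi$-positive if and only if every interval of length $r$ has mass at least $\phi^*(r)$.

b) Such priors exist if and only if $\phi^*(1)\le1$.

c) In that case, for $0<r<1$, the infimum of $\mu[x,x+r]$ over $x$ and $\phi$-positive $\mu$ is $\phi^*(r+)$. It equals $\phi(r)$ for all $r$ if and only if $\phi$ is right continuous and superadditive.

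Proof. If $\sum r_i<r$, an interval of length $r$ contains disjoint closed intervals of lengths $r_i$. This proves necessity in a) and b). Conversely, a closed interval of length $r<1$ is a decreasing intersection of longer intervals. Under the condition in a), its mass is therefore at least $\phi^*(r+)\ge\phi(r)$. This proves a), and the lower bound in c).

If $\phi^*(1)\le1$, define a prior by $\mu[0,s)=\phi^*(s)$, with the remaining mass at 1. By superadditivity and left continuity, it satisfies the condition in a). Also $\mu[0,r]=\phi^*(r+)$. This proves b) and the formula in c).

Finally, $r\mapsto\phi^*(r+)$ is right continuous and superadditive. If $\phi$ has these two properties, then $\phi^*(r)=\phi(r-)$, so $\phi^*(r+)=\phi(r)$. □

(8.2) **Examples.** Return to general $k$. By (7.2b), $\phi$ must vanish at least as fast as $r^d$. The following functions are regular.

a) $\phi(r)=ar^\alpha$, with $\alpha\ge d$. Here $\phi=W$ on all of $(0,1)$, with $w$ a multiple of $t^{\alpha-d}$. By (7.6), $\omega$ is $\phi$-positive, and its mass is $a$. Any $\phi$-positive measure has mass at least $\phi(1-)=a$, so $m=a$. Putting the remaining mass at the vertex $\theta_k=1$ gives equality in the first claim of (6.2), for every sample with $n_k=0$.

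b) Any $\phi$ which is regularly varying at 0 with index $\alpha>d$. A function regularly varying at 0 with positive index is asymptotic to a nondecreasing one (Bingham, Goldie and Teugels, 1987, Theorem 1.5.3). Apply this to $\phi(r)/r^d$, and let $w$ be a suitable multiple of the result, held constant away from 0. Dominated convergence in (6.3) gives $W\sim\phi$.

c) $\phi(r)=a\exp(-r^{-\alpha})$, with $\alpha>0$. All derivatives vanish at 0, and $\phi^{(d)}$ is increasing near 0. Take $w=\phi^{(d)}/d!$ there, and constant afterwards.
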